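\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ip}[1]{\langle #1\rangle}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Exact completion by ADMM]{An Extended ADMM Completes Nonnegative Low-Rank Matrices at the Sharp Sampling Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the 3-block Alternating Direction Method of Multipliers (ADMM) with cycle order $2\to3\to1\to3$ that Liu proposed for nonnegative matrix completion. Its existing theory yields a critical point when the penalty is large and the iterates are bounded. We prove that the method finds the unknown matrix itself. Let $M\ge0$ be an $n\times n$ matrix of fixed rank whose factors have independent rows drawn from two compactly supported densities, and observe each entry with probability $p$. If $np\ge(1+\delta)\log n$, then with high probability the unmodified method, started from zero, converges linearly to $M$. If $np\le(1-\delta)\log n$, the observations do not determine $M$. The recovery theorem extends to arbitrary bounded factor laws, including those that produce many zero entries.
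\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the nonnegative matrix completion (NMC) problem
\begin{equation}\label{nmc}
\min_{X\in\R^{n\times n}}\ \|\Omega\odot(X-M)\|_F^2\quad\text{s.t.}\quad \operatorname{rank}X\le r,\quad X\ge0,
\end{equation}
where $M$ is an unknown entrywise nonnegative matrix of rank $r$, and the $0/1$ matrix $\Omega$ marks the observed entries. Liu \cite{Liu} splits \eqref{nmc} into three blocks:
\begin{equation}\label{split}
\min_{\operatorname{rank}X\le r,\ Y\ge0,\ Z}\ \|\Omega\odot(Z-M)\|_F^2+\frac\rho2\|Y-Z\|_F^2\quad\text{s.t.}\quad 2X-Y-Z=0.
\end{equation}
The method applied to \eqref{split}, called ADMMn, updates $Z$ twice per iteration, following Sun, Toh and Yang \cite{STY}. Let $\beta$ be its penalty parameter and $\Lambda$ its multiplier. We take $\rho=\beta$, with $\beta>0$ arbitrary. In terms of $L=\Lambda/(2\beta)$ and $\Theta=\Omega/(1+\beta)$, ADMMn starts from $X^0=L^0=0$ and repeats
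\begin{equation}\label{alg}
\left\{\begin{aligned}
Y^{k+1}&=(X^k-L^k)_+,\\
Z^{k+\frac12}&=X^k-L^k+\Theta\odot(M-X^k+L^k),\\
X^{k+1}&=\mathrm{TSVD}\big(\tfrac12(Y^{k+1}+Z^{k+\frac12})+L^k,\ r\big),\\
Z^{k+1}&=X^{k+1}-L^k+\Theta\odot(M-X^{k+1}+L^k),\\
L^{k+1}&=L^k-X^{k+1}+\tfrac12(Y^{k+1}+Z^{k+1}).
\end{aligned}\right.
\end{equation}
Here TSVD is the truncated singular value decomposition, with ties broken arbitrarily.

With $\rho=\beta=1$, the experiments in \cite{Liu} recover $M$ to high accuracy. The theorem proved there does not explain this. It assumes bounded iterates, requires $\beta>\rho+2$ on this model, and concludes only that the limit is a critical point. Stationarity is also the conclusion of the general theory of nonconvex ADMM \cite{HLR,WYZ}, and of the analysis of ADMM for completion with nonnegative factors \cite{XYWZ}. Barber and Sidky \cite{BS} bound the distance to a target, but they assume restricted strong convexity, which entry sampling violates on matrices concentrated on a few entries.

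Exact recovery is well understood for other algorithms. Nuclear norm minimization completes an incoherent matrix from $O(rn\log n)$ entries \cite{Har,Yan}, which matches the order of the lower bound in \cite{CT}. Specially designed nonconvex methods come close to this order \cite{CLY} or attain it \cite{OSN}. Earlier nonconvex analyses keep the iterates incoherent by regularization \cite{KMO} or prove incoherence by leave-one-out arguments \cite{MWCC,DC}. The closest of these to our setting is the theorem of Ding and Chen \cite{DC} on singular value projection. All these upper bounds carry unspecified constants, and none involves an inequality constraint.

The constraint $X\ge0$ is a real obstacle. When a fraction $p\ll1$ of the entries is observed, the data act on $pn^2$ entries, while the constraint acts with comparable weight on all $n^2$. It therefore cannot be treated as a perturbation. The analysis of alternating projections between the two constraint sets in \cite{SN} is local, and nonnegativity of the factors is known to create spurious local minima \cite{Zha}.

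To our knowledge, no exact recovery theorem was available for a nonconvex ADMM applied to \eqref{nmc}. This paper makes three contributions. (1) We prove that \eqref{alg} converges linearly to $M$ under deterministic conditions on $M$ and $\Omega$ (Theorem \ref{main}). No warm start, resampling, regularization or knowledge of $p$ is needed, and nothing is assumed about the iterates. (2) For random factors of fixed rank, we show that these conditions hold down to the sharp threshold for uniqueness of a rank-$r$ completion (Theorem \ref{sharp}). For the test matrices of \cite{Liu}, this threshold is $n\log n$ observations, with leading constant one. (3) We develop two tools for the proof. The first is a bound on every row and column of the iterates that uses no independence (Lemma \ref{lines}). The second is a dimension-free tangent approximation of $M$ that respects nonnegativity (Lemma \ref{tangent}).

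Section \ref{s2} fixes notation and collects standard facts. Section \ref{s3} proves the deterministic theorem, Section \ref{s4} derives the threshold, and Section \ref{s5} concludes.

\section{Preliminaries}\label{s2}

\textbf{Notations.} We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\sigma_r$ for the $r$th singular value. The product $\odot$ and the maps $t_\pm=\max(\pm t,0)$ act entrywise, and a scalar added to a matrix is added to every entry. A subscript $\Omega$ or $\Omega^c$ restricts a Frobenius norm or inner product to the observed or unobserved entries. A \emph{line} is a row or a column, and $X_x$ denotes line $x$ of $X$. We also view $\Omega$ as a bipartite graph on the $2n$ lines, with adjacency $x\sim y$. A matrix is \emph{tangent at $X$} if it has the form $W_1X+XW_2$.

\begin{prop}[Truncation]\label{tsvd}
Let $X=\mathrm{TSVD}(W,r)$ and $N=W-X$. Then $NX^\top=0$ and $X^\top N=0$, so $N$ is orthogonal to all matrices tangent at $X$. If $X'$ has rank $r$, then
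\[
\|X-X'\|_F\le2\sqrt{2r}\,\|W-X'\|,\qquad |\ip{N,X'}|\le\|N\|\,\|X-X'\|_F^2/\sigma_r(X').
\]
\end{prop}

\begin{proof}
The orthogonality is immediate. The first bound follows from $\|N\|\le\|W-X'\|$ and $\operatorname{rank}(X-X')\le2r$. For the second, note that $X'-(X'-X)X'^\dagger(X'-X)$ is tangent at $X$.
\end{proof}

\begin{prop}[Sampled differences]\label{upper}
Suppose $X$ and $X'$ have rank $r$, their $r$th singular values are at least $\sigma$, and their lines have squared norm at most $\varrho$. If $\Omega$ has maximum degree $d_{\max}$, then $\|X-X'\|_\Omega^2\le4d_{\max}\varrho\sigma^{-2}\|X-X'\|_F^2$.
\end{prop}

\begin{proof}
Let $\Pi$ project onto the row space of $X$, and $\Pi'$ onto the column space of $X'$. Their columns have squared norm at most $\varrho/\sigma^2$. Write $X-X'=(X-X')\Pi+\Pi'(X-X')(I-\Pi)$, and apply Cauchy--Schwarz to each observed entry of each term.
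\end{proof}

\begin{prop}[{\cite[Theorem 5.2]{LR}}, bipartite case]\label{spec}
If the entries of $\Omega$ are independent Bernoulli variables of mean $p\ge(\log n)/n$, then $\|\Omega-p\|\le C\sqrt{np}$ with probability $1-o(1)$, where $C$ is an absolute constant.
\end{prop}

\section{Convergence analysis}\label{s3}

Throughout, $r$ and $\beta$ are fixed and $n$ is large. We write $M=UV^\top$, where $U,V\in\R^{n\times r}$ have rows $u_i,v_j$.

\begin{assumption}\label{ass}
Let $p\in(0,1]$ and $d:=np\ge\log n$. There are positive constants $c,C,C_\eta$, independent of $n$, such that:
\begin{enumerate}
\item[(a1)] $M\ge0$, $|u_i|,|v_j|\le C$, and $U^\top U,\ V^\top V\succeq cnI$;
\item[(a2)] for each $\eta>0$ there is an $n\times n$ matrix $P$ with $0\le P_{il}\le C_\eta|u_i|/n$ and $|(PU)_i-u_i|\le\eta|u_i|$ for all $i,l$, and likewise a matrix $P'$ for $V$;
\item[(a3)] all degrees in $\Omega$ are at most $Cd$, and $\|\Omega-p\|\le C\sqrt d$;
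\item[(a4)] $\sum_{j\sim i}v_jv_j^\top\succeq cdI$ for each row $i$, and $\sum_{i\sim j}u_iu_i^\top\succeq cdI$ for each column $j$;
\item[(a5)] every set of $s\le n/d^4$ vertices of $\Omega$ spans at most $3s/2$ edges.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem}
Condition (a2) is a nonnegative form of incoherence: each factor row is nearly a nonnegative combination of many rows with small weights. We use it for only three values of $\eta$, none depending on $n$.
\end{remark}

Below, $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $r$, $\beta$ and the constants $c,C$ above, and not on $C_\eta$.

Put $D^k=X^k-X^{k-1}$ and $\Gamma^k=(X^{k-1}-L^{k-1})_-$, and let $N^k$ be the part discarded by the TSVD that produces $X^k$. Eliminating $Z$ from \eqref{alg} gives the entrywise linear relations
\begin{equation}\label{lin}
\begin{aligned}
Y^k-\Gamma^k&=X^{k-1}-L^{k-1}, & R^k&:=\Theta\odot(M-X^k+L^{k-1}),\\
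2L^k&=\Gamma^k+R^k-D^k, & 2N^k&=\Gamma^k+R^k-(2-\Theta)\odot D^k,
\end{aligned}
\end{equation}
and the complementarity conditions
\begin{equation}\label{comp}
Y^k\ge0,\qquad\Gamma^k\ge0,\qquad Y^k\odot\Gamma^k=0.
\end{equation}

The proof has two stages. First the iterates follow the ray through $M$ until they are close to $M$ (Lemma \ref{track}). Then the error contracts, apart from a loss caused by lines with very large error (Lemma \ref{contract}). Lemma \ref{heavy} shows that such lines are too few to matter, which is what allows us to reach the sharp threshold.

We begin with a single entry. Identity \eqref{fejer} below is an entrywise form of the Fej\'er inequality that underlies \cite{STY,LST}. Applying such an inequality to successive differences is a device from convex ADMM \cite{HY}.

\begin{lemma}[Descent lemma]\label{descent}
Let real sequences satisfy \eqref{lin} with $\Theta=\theta\in\{0,\frac1{1+\beta}\}$. Define $s^k=(1-\frac\theta2)(X^k)^2+(L^k)^2$ and
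\[
q^k=\Big(L^{k-1}-\frac{\Gamma^k+R^k}2\Big)^2+\frac{(\Gamma^k-R^k)^2+(\Gamma^k-R^k-D^k)^2}4+\frac{1-\theta}2(D^k)^2+\beta(R^k)^2.
\]
The squares of $D^k,R^k,\Gamma^k,L^{k-1},L^k,N^k$ and $\theta(X^k-M)$ are at most $Cq^k$, and
\begin{equation}\label{fejer}
s^k-s^{k-1}+q^k=\Gamma^kY^k+R^kM-2N^kX^k.
\end{equation}
If $M=0$, there are a constant $C_1\ge1$ and a quadratic form $f^k\in[cq^k,Cq^k]$ such that
\begin{equation}\label{energy}
f^{k+1}-f^k+\frac{(D^k)^2+(D^{k+1})^2}4\le(\Gamma^k+C_1\Delta\Gamma)\Delta Y-2N^kD^k-2C_1D^{k+1}\Delta N,
\end{equation}
where $\Delta$ denotes the increment from index $k$ to index $k+1$.
\end{lemma}

\begin{proof}
The bounds on the squares follow, in the order listed, from the definition of $q^k$ and \eqref{lin}. We now drop the index $k$ and write $L^-=L^{k-1}$. Since $R(X-L^-+R)=RM-\beta R^2$, the right side of \eqref{fejer} equals
\[
\Gamma^2+(1+\beta)R^2-\Gamma D-L^-(\Gamma+R)+(2-\theta)DX.
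\]
Expanding the left side with $2L=\Gamma+R-D$ gives the same expression.

Now let $M=0$. Put $t=Y-\Gamma$, $\lambda=L-L^-$, and
\[
w^k=\tfrac12\Gamma^2+\tfrac12\theta t^2-(L^-)^2,\qquad f^k=w^k+C_1\big[(1-\tfrac\theta2)D^2+\lambda^2\big].
\]
By \eqref{lin}, $g:=\Gamma-\theta t=2N+2D=2L+(1+\theta)D$. Hence $L^-=g/2-\lambda-(1+\theta)D/2$. We have $g^2\le(1+\theta)(\Gamma^2+\theta t^2)$ and $(1+\theta)/4<1/2$. So for large $C_1$, the form $f^k$ is comparable to $\Gamma^2+\theta t^2+D^2+\lambda^2$, and thus to $q^k$.

Using $\Delta t=D-\lambda$ and both expressions for $g$, we get
\begin{align*}
\Delta w&=\Gamma\Delta Y-2ND-2D^2+(1+\theta)D\lambda+\lambda^2+\tfrac12(\Delta\Gamma)^2+\tfrac\theta2(D-\lambda)^2\\
&\le\Gamma\Delta Y-2ND-D^2+6\lambda^2+(\Delta\Gamma)^2.
\end{align*}
The increments also satisfy \eqref{lin}. Applied to them, \eqref{fejer} bounds the increase of the bracket in $f^k$ by
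\[
\Delta\Gamma\Delta Y-2D^{k+1}\Delta N-c\big(\lambda^2+(\Delta\Gamma)^2+(\Delta D)^2\big).
\]
Adding $C_1$ times this bound proves \eqref{energy} for large $C_1$.
\end{proof}

We record two consequences of \eqref{comp}. First,
\begin{equation}\label{sign}
(\Gamma^k+C_1\Delta\Gamma)\Delta Y=\Gamma^{k+1}\Delta Y+(C_1-1)\Delta\Gamma\Delta Y\le0.
\end{equation}
Second, $X^k\ge D^k+L^{k-1}-\Gamma^k$, with equality where $\Gamma^k>0$. For $\theta=0$ we will combine this with
\begin{equation}\label{absorb}
\Gamma(D+L^--\Gamma)\le\tfrac12q+2D^2.
\end{equation}
Indeed, the difference of the two sides is $\frac12(L^--\frac32\Gamma)^2+\frac14(\Gamma-\frac52D)^2+\frac{13}{16}D^2$.

\begin{lemma}[Boundedness of rows and columns]\label{lines}
For the iterates \eqref{alg}, let $\Phi_x^k$ and $Q_x^k$ be the sums of $s^k$ and $q^k$ over line $x$. Then $\Phi_x^k+\frac12Q_x^k\le\Phi_x^{k-1}+Cd$. In particular,
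\begin{equation}\label{budget}
|X_x^k|^2+|L_x^k|^2+\sum_{l\le k}Q_x^l\le Ckd.
\end{equation}
\end{lemma}

\begin{proof}
Sum \eqref{fejer} over the line. The first term on the right vanishes by \eqref{comp}, and the last sums to zero by Proposition \ref{tsvd}. The middle term is nonzero on at most $Cd$ entries, where it is at most $q^k/2+C$.
\end{proof}

The next two lemmas describe rank-$r$ matrices near $M$. Estimates of the type \eqref{quad} go back to \cite{KMO}.

\begin{lemma}[Factor errors]\label{factor}
Let $\operatorname{rank}X\le r$ and $E=X-M$, and suppose $\xi:=\|E\|_F/n$ is below a small constant. Then $\sigma_r(X)\ge cn$ and $X=\hat U\hat V^\top$, where $\hat U=U+A$ and $\hat V=V+B$ have the following properties. Denote the rows of $A,B$ by $a_i,b_j$. Let $z_x=|a_i|^2$ if $x$ is row $i$, and $z_x=|b_j|^2$ if $x$ is column $j$. Then
\begin{gather}
c\xi^2n\le\sum_xz_x\le C\xi^2n,\quad z_x\le C\Big(\frac{|E_x|^2}n+\xi^2\Big),\quad\frac{|E_x|^2}n\le C(z_x+\xi^2),\label{equiv}\\
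\|AV^\top+UB^\top\|_\Omega^2\ge cp\|E\|_F^2,\label{lower}\\
\sum_{(i,j)\in\Omega}|a_i|^2|b_j|^2\le C\big(\xi^2+d^{-1/2}\max_xz_x\big)\,p\|E\|_F^2.\label{quad}
\end{gather}
\end{lemma}

\begin{proof}
The bound on $\sigma_r(X)$ follows from (a1). Take $\hat U=XV(V^\top V)^{-1}$, so that $A=EV(V^\top V)^{-1}$. Then $\sigma_r(\hat U)\ge c\sqrt n$, and $\hat U$ spans the column space of $X$. Take $\hat V^\top=\hat U^\dagger X$, so that $B^\top=\hat U^\dagger(E-AV^\top)$ and $B^\top V=0$. These formulas and $E=A\hat V^\top+UB^\top=\hat UB^\top+AV^\top$ give \eqref{equiv}.

Expand the square in \eqref{lower}. By (a4), the two pure terms add up to at least $cd\sum z_x$. In the cross term, write $\Omega=p+(\Omega-p)$. The first part contributes zero because $B^\top V=0$. The second contributes at most $C\sqrt d\sum z_x$ in absolute value, by (a3) and $(a_i\cdot v_j)(u_i\cdot b_j)=\ip{a_i\otimes u_i,v_j\otimes b_j}$. This proves \eqref{lower}. The same splitting bounds the left side of \eqref{quad} by $p(\sum z_x)^2+C\sqrt d\sum z_x^2$.
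\end{proof}

\begin{lemma}[Nonnegative tangent approximation]\label{tangent}
For each $\varepsilon\in(0,1)$ there is $\xi(\varepsilon)\in(0,\varepsilon]$, independent of $n$, with the following property. If $\xi\le\xi(\varepsilon)$ in Lemma \ref{factor}, then some $G$ tangent at $X$ satisfies
\[
|M_{ij}-G_{ij}|\le C\big(|a_i||b_j|+\varepsilon|a_i|+\varepsilon|b_j|\big),\qquad\|(G+X_+)_-\|_F\le\varepsilon\|X_-\|_F.
\]
In particular, $\|M-G\|_F\le C\varepsilon\|E\|_F$.
\end{lemma}

\begin{proof}
Let $g_i$ and $g'_j$ be the means of row $i$ and column $j$ of $X$. Let $\zeta_i$ and $\zeta'_j$ be the norms of the same lines of $X_-$, divided by $\sqrt n$. By (a1) and \eqref{equiv}, $n^{-1}\sum_i|\hat u_i\cdot v|\ge c_0|v|$ for some constant $c_0>0$ and all $v$, and likewise for $\hat V$. Therefore
\begin{equation}\label{slater}
c_0|\hat v_j|-2\zeta'_j\le g'_j,\qquad c_0|\hat u_i|-2\zeta_i\le g_i,
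\end{equation}
while $|g'_j|\le C|\hat v_j|$ and $|g_i|\le C|\hat u_i|$. Define
\[
G_{ij}=M_{ij}-a_i\cdot b_j+\frac{\varepsilon}{c_0}\big(|a_i|g'_j+g_i|b_j|\big).
\]
The first bound in the lemma is now clear. The matrix $M-AB^\top=U\hat V^\top+\hat UV^\top-X$ is tangent at $X$. So are the two corrections, because $g'$ lies in the row space of $X$ and $g$ in its column space.

We claim that, for a constant $C(\varepsilon)$,
\begin{equation}\label{claim}
M_{ij}-a_i\cdot b_j+\varepsilon|a_i||\hat v_j|+\varepsilon|\hat u_i||b_j|\ge-(X_{ij})_+-C(\varepsilon)\big(\zeta_i|b_j|+|a_i|\zeta'_j\big).
\end{equation}
If $|b_j|\le\varepsilon|\hat v_j|$ or $|a_i|\le\varepsilon|\hat u_i|$, the left side is at least $M_{ij}\ge0$. Otherwise $|v_j|\le2|b_j|/\varepsilon$ and $|u_i|\le2|a_i|/\varepsilon$. In that case (a2) with $\eta=\varepsilon^2/4$ gives, for small $\xi$,
\begin{align*}
\hat u_i\cdot v_j&=\sum_lP'_{jl}X_{il}+\hat u_i\cdot\big(v_j-(P'V)_j-(P'B)_j\big)\\
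&\ge-|v_j|\big(C_\eta\zeta_i+(\eta+CC_\eta\xi)|\hat u_i|\big)\ \ge\ -C(\varepsilon)\zeta_i|b_j|-\varepsilon|\hat u_i||b_j|.
\end{align*}
The symmetric bound holds for $u_i\cdot\hat v_j$. Since $M_{ij}-a_i\cdot b_j=u_i\cdot\hat v_j+\hat u_i\cdot v_j-X_{ij}$, the claim follows. Finally, \eqref{slater}, \eqref{claim} and \eqref{equiv} give $\|(G+X_+)_-\|_F\le C(\varepsilon)\xi\|X_-\|_F$, after enlarging $C(\varepsilon)$.
\end{proof}

We compare the iterates with two \emph{references}. These are barred sequences that satisfy \eqref{lin} and \eqref{comp} with $\bar X^k=\tau_kM$.

The \emph{constant reference} is $\bar X=\bar Y=M$, with all other variables zero. The \emph{moving reference} replaces the TSVD by an average. Let $\theta_\omega=\omega/(1+\beta)$ for $\omega\in\{0,1\}$. Starting from $\tau_0=\ell_0^\omega=0$, set
\begin{align*}
g_k^\omega&=(\tau_{k-1}-\ell_{k-1}^\omega)_-+\theta_\omega(1-\tau_{k-1}+\ell_{k-1}^\omega),\\
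\dot\tau_k:=\tau_k-\tau_{k-1}&=\tfrac12\big((1-p)g_k^0+pg_k^1\big),\qquad\ell_k^\omega=\tfrac12\big(g_k^\omega-(1+\theta_\omega)\dot\tau_k\big).
\end{align*}
Put $\bar L^k_{ij}=\ell_k^{\Omega_{ij}}M_{ij}$, and let \eqref{lin} and \eqref{comp} define the remaining variables. This is consistent because $M\ge0$, and it gives $\bar N^k=\frac12(g_k^1-g_k^0)(\Omega-p)\odot M$.

\begin{lemma}[Moving reference]\label{ref}
For all $k\ge1$,
\[
|\tau_k-1|\le\e^{-cpk},\quad|\ell_k^1|\le C\e^{-cpk},\quad|\ell_k^0|+|\dot\tau_k|\le Cp\,\e^{-cpk},\quad\|\bar N^k\|\le C\sqrt d.
\]
Fix $T$, and let the constants depend on $T$. For $k\le T/p$ we have $ckp\le\tau_k\le Ckp$. If also $k\ge C$, then $\bar\Gamma^k=0$ on $\Omega^c$ and $|\dot\tau_k-\dot\tau_{k-1}|\le Cp/k$.
\end{lemma}

\begin{proof}
For each $\omega$, the scalars satisfy \eqref{lin} with $M=1$. Subtract the constant solution, and average \eqref{fejer} over $\omega=0,1$ with weights $1-p$ and $p$. The terms in $N$ cancel, and $\Gamma(Y-1)\le0$. The averaged $q^k$ is at least $cp$ times the averaged $s^k$. Hence $(\tau_k-1)^2\le(1+cp)^{-k}$, and in particular $\tau_k\ge0$.

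With $\lambda=(1+\theta_1)/2<1$, the recursions now give $g_k^0\le|\ell^0_{k-1}|$ and
\[
|\ell_k^1|\le\lambda|\ell_{k-1}^1|+C\e^{-cpk},\qquad|\ell_k^0|\le\tfrac12|\ell_{k-1}^0|+p|g_k^1|.
\]
These imply the next two bounds, after decreasing $c$. The bound on $\bar N^k$ follows from (a1) and (a3), by writing $M$ as a sum of $r$ rank-one matrices.

The estimates on $\tau_k$ follow from $\tau_k\ge1-\e^{-cpk}$ and $|\dot\tau_k|\le Cp$. For $k\ge C$ we get $\tau_{k-1}\ge|\ell^0_{k-1}|$, so $g_k^0=0$ and $\dot\tau_k=pg_k^1/2$. Finally, $|\ell^1_k-\ell^1_{k-1}|\le\lambda|\ell^1_{k-1}-\ell^1_{k-2}|+Cp$. Thus the increments of $\ell^1_k$ and $g_k^1$ are at most $C(\lambda^k+p)\le C/k$.
\end{proof}

A tilde denotes an iterate minus the reference. These differences satisfy \eqref{lin} with $M=0$. Let $\tilde S^k$ and $\tilde Q^k$ be the sums of their forms $\tilde s^k$ and $\tilde q^k$ over all entries. Define
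\[
J^k=2\ip{N^k,M}-\ip{\Gamma^k,M}_{\Omega^c}.
\]

\begin{lemma}[One iteration]\label{step}
For either reference,
\begin{equation}\label{crude}
\tilde S^k+\tilde Q^k\le C\big(\tilde S^{k-1}+\|\bar N^k\|^2\big).
\end{equation}
Suppose further that $\bar\Gamma^k=0$ on $\Omega^c$ and $\|X^k/\tau_k-M\|_F\le\xi(\varepsilon)n$. Let $a_i,b_j$ be the factor errors of $X^k/\tau_k$. Then
\begin{align}
\tilde S^k-\tilde S^{k-1}+\tilde Q^k&\le\tau_kJ^k+C\pi^k,\label{one}\\
\tau_kJ^k&\le(\tfrac12+C\varepsilon)\tilde Q^k+2\|\tilde D^k\|_F^2+C\varepsilon\Big(\|\tilde D^k\|_F+\sqrt{p\tilde Q^k}\Big)\|\tilde X^k\|_F\notag\\
&\qquad+C\tau_k\sum_{(i,j)\in\Omega}\sqrt{\tilde q^k_{ij}}\,|a_i||b_j|+C\pi^k.\label{J}
\end{align}
Here $\pi^k=0$ for the constant reference, and $\pi^k=d\sqrt{\tilde Q^k}+\sqrt d\,\|\tilde X^k\|_F$ for the moving one.
\end{lemma}

\begin{proof}
By \eqref{lin}, $X^k+N^k$ is an entrywise Lipschitz function of $(X^{k-1},L^{k-1})$, and the same function gives $\bar X^k+\bar N^k$. Proposition \ref{tsvd} with $X'=\bar X^k$ therefore bounds $\|\tilde X^k\|_F^2$ by the right side of \eqref{crude}. The other variables are Lipschitz functions of $X^k,X^{k-1},L^{k-1}$, which proves \eqref{crude}.

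We treat the moving reference and drop the index $k$. For the constant reference, $\bar N$ and all $O(p)$ terms below vanish.

Sum \eqref{fejer} for the differences. We have $-\ip{\tilde N,\tilde X}=\tau\ip{N,M}+\ip{\bar N,\tilde X}$, where $\operatorname{rank}\tilde X\le2r$. On $\Omega$ we use $\tilde\Gamma\tilde Y\le0$. On $\Omega^c$ we have $\tilde\Gamma=\Gamma$ and $\tilde\Gamma\tilde Y=-\Gamma\bar Y=-(\tau+O(p))\Gamma M$. Since $p\ip{\Gamma,M}_{\Omega^c}\le Cd\sqrt{\tilde Q}$, this proves \eqref{one}.

Take $G$ from Lemma \ref{tangent} for $X/\tau$, and put $W=\tau(M-G)$, which has rank at most $3r$. Since $\ip{N,G}=0$, \eqref{lin} gives
\[
\tau J=2\ip{\bar N,W}+\ip{\tilde\Gamma+\tilde R,W}_\Omega-\ip{(2-\Theta)\odot\tilde D,W}-\ip{\Gamma,\tau G}_{\Omega^c}.
\]
The estimates on $M-G$, together with (a3), bound the first three terms as in \eqref{J}. The last term is at most $\ip{\Gamma,X_+}_{\Omega^c}+C\varepsilon\sqrt{\tilde Q}\,\|X_-\|_F$.

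On $\Omega^c$ we have $X\ge\tilde D+\tilde L^{k-1}-\Gamma+O(p)$, with equality where $\Gamma>0$. So \eqref{absorb} gives
\[
\ip{\Gamma,X_+}_{\Omega^c}\le\tfrac12\tilde Q+2\|\tilde D\|_F^2+Cd\sqrt{\tilde Q}.
\]
The same lower bound on $\Omega^c$, with $X\ge\tilde X$ on $\Omega$, gives $\|X_-\|_F\le C\sqrt{\tilde Q}+O(pn)$. This proves \eqref{J}.
\end{proof}

For the constant reference, we write $E^k=X^k-M$ and denote the sums of the three forms by $S^k,Q^k,F^k$. Their sums over a line carry the subscript $x$. This agrees with the notation $Q_x^k$ of Lemma \ref{lines}. From now on, tildes refer to the moving reference.

\begin{lemma}[Approach from zero]\label{track}
For every $\xi_1>0$ there is $T$ such that, for large $n$, some $k_*\in[1,T/p]$ satisfies $S^{k_*}+Q^{k_*}/p\le\xi_1^2n^2$.
\end{lemma}

\begin{proof}
Fix $T\ge4$. We show that for every sufficiently small $\xi>0$ and all large $n$,
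\begin{equation}\label{goal}
\tilde S^m+\tfrac18\sum_{k\le m}\tilde Q^k\le(\xi md)^2\qquad(1\le m\le T/p).
\end{equation}
This suffices. Indeed, choose $k_*\in(T/(2p),T/p]$ to minimize $\tilde Q^k$. Then \eqref{goal} and Lemma \ref{ref} give $S^{k_*}+Q^{k_*}/p\le C(\xi^2T^2+\e^{-cT})n^2$, with $c,C$ independent of $T$. We take $T$ large and then $\xi$ small.

In the rest of this proof, constants may depend on $T$. We choose, in this order, a small $\kappa$, a smaller $\varepsilon$, a small $\xi$ and a large integer $k_0$. For $m\le k_0$, \eqref{crude} bounds the left side of \eqref{goal} by $O(d)=o(d^2)$.

Let $m>k_0$, and assume \eqref{goal} below $m$. By \eqref{crude}, $\tilde S^k+\tilde Q^k\le C(\xi kd)^2$ for all $k\le m$. Thus $\hat X^k:=X^k/\tau_k$ is within $C\xi n$ of $M$, and $\|N^k\|\le C\xi kd$. By \eqref{budget}, the lines of $\hat X^k$ have squared norm at most $Cn/(kp)$. So \eqref{quad} applies with $\max z_x\le C/(kp)$. Using also $p\le T/k$, we obtain from \eqref{J}, for $k_0\le k\le m$,
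\begin{equation}\label{J1}
\tau_kJ^k\le(\tfrac12+C\varepsilon)\tilde Q^k+(2+C\varepsilon k)\|\tilde D^k\|_F^2+C\varepsilon k\xi^2d^2+C\pi^k.
\end{equation}

It remains to control $k\|\tilde D^k\|_F^2$, which we do with \eqref{energy}. Put $\vartheta_j=\|\tilde D^j\|_F+\xi d$. In the decomposition
\[
\tilde D^j=\tau_j(\hat X^j-\hat X^{j-1})+\dot\tau_j(\hat X^{j-1}-M),
\]
both terms have Frobenius norm at most $C\vartheta_j$. Proposition \ref{upper} gives $\|\tilde D^j\|_\Omega\le C\vartheta_j/\sqrt j$. For $l\in\{j-1,j\}$, Proposition \ref{tsvd} gives
\[
|\ip{N^l,D^j}|\le C\tau_j\|N^l\|\,\|\hat X^j-\hat X^{j-1}\|_F^2/n\le C\xi\vartheta_j^2.
\]
Since $\tilde D^j=D^j-\dot\tau_jM$ has rank at most $3r$, we conclude that
\begin{equation}\label{ND}
\big|\ip{\tilde N^l,\tilde D^j}_{\Omega^c}+\dot\tau_j\ip{N^l,M}\big|\le C\vartheta_j\Big(\xi\vartheta_j+\sqrt d+\sqrt{\tilde Q^l/j}\Big).
\end{equation}

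Let $\tilde F^k$ be the sum of $\tilde f^k$ over $\Omega^c$ only, and sum \eqref{energy} over $\Omega^c$. On this set $\tilde\Gamma=\Gamma$ and $\bar Y^k=(\tau_{k-1}+\frac12\dot\tau_{k-1})M$. Hence $\Delta\bar Y=(\dot\tau_k+O(p/k))M=(\dot\tau_{k+1}+O(p/k))M$. We apply \eqref{sign} and \eqref{ND}, add the terms $\|\tilde D^j\|_\Omega^2\le C\vartheta_j^2/j$, and use Young's inequality. For $k_0\le k<m$, the result is
\begin{multline}\label{en1}
\tilde F^{k+1}-\tilde F^k+\tfrac18\|\tilde D^{k+1}\|_F^2\le\dot\tau_kJ^k+C_1\dot\tau_{k+1}(J^{k+1}-J^k)\\
+C\Big(\xi^2d^2+d+\frac{\tilde Q^k+\tilde Q^{k+1}+d^2}k\Big).
\end{multline}

Multiply \eqref{en1} by $\kappa k$ and sum over $k_0\le k<m$. Then add \eqref{one} for $k_0\le k\le m$. The terms combine as follows.
\begin{itemize}
\item Since $0\le\tilde F^k\le C\tilde Q^k$, summation by parts costs at most $C\kappa\sum\tilde Q^k+O(d)$.
\item The total coefficient of $J^k$ is $\tau_k+O(\kappa kp)\in[0,\frac32\tau_k]$. So this term is at most $\frac32$ times the right side of \eqref{J1}.
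\item For $k>k_0$, the terms in $\|\tilde D^k\|_F^2$ are absorbed, because $\kappa(k-1)/8\ge3+C\varepsilon k$. The term at $k_0$ is $O(d)$.
\item The terms in $\pi^k$ are at most $\tilde Q^k/100+C(d^2+kd^{3/2})$.
\end{itemize}
We arrive at
\[
\tilde S^m+\tfrac18\sum_{k\le m}\tilde Q^k\le C(md)^2\big((\kappa+\varepsilon)\xi^2+k_0^{-1}+d^{-1/2}\big)+O(d).
\]
With our order of choices, this proves \eqref{goal} at $m$.
\end{proof}

We turn to the second stage. Let $z_x^k$ be the factor errors of $X^k$.

\begin{lemma}[Contraction up to heavy lines]\label{contract}
There are constants $\xi_2,\iota,\gamma>0$ and $C_2\ge1$ with the following property. Put $\Psi^k=S^k+C_2F^k/p$, and call the lines in $H^k=\{x:z_x^k>\iota d\}$ heavy. Suppose that
\begin{enumerate}
\item[(1)] $S^{k-2},S^{k-1},S^k\le\xi_2^2n^2$, and $\max_xz_x^k\le Kd$ for some $K\ge1$;
\item[(2)] either $\max_xz_x^k\le d^{2/5}$ or $S^k\le n^2/d^5$.
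\end{enumerate}
Then, for large $n$,
\begin{gather}
F^k+\tfrac18\|D^k\|_F^2\le F^{k-1},\label{mono}\\
\Psi^k\le\e^{-2\gamma p}\Psi^{k-1}+\chi^k,\qquad\chi^k:=CK\sum_{x\in H^k}(Q_x^k+d^2).\label{contr}
\end{gather}
None of the constants depends on $K$.
\end{lemma}

\begin{proof}
Sum \eqref{energy} over all entries and use \eqref{sign}. By \eqref{crude} and Proposition \ref{tsvd}, each remaining term $\ip{N^l,D^j}$ is at most $C\xi_2\|D^j\|_F^2$ in absolute value. This gives \eqref{mono}.

Drop the index $k$, and let $\Omega'$ be the set of edges with no heavy endpoint. We claim that
\begin{equation}\label{sparse}
\sum_{(i,j)\in\Omega'}|a_i|^2|b_j|^2\le C\iota p\|E\|_F^2,\qquad\sum_{x\in H}\sum_{y\sim x}z_y\le C\Big(\frac{\|E\|_F^2}n+Kd|H|\Big).
\end{equation}
If $\max z_x\le d^{2/5}$, then $H$ is empty, and \eqref{quad} applies once $\xi_2^2\le\iota$. Otherwise, the set $\{x:z_x>\iota\}$ has at most $n/d^4$ elements. By (a5) and Hall's theorem, the edges inside it can be oriented with all out-degrees at most two. Summing over these edges by their tails, and bounding the other edges by (a3), gives both estimates.

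The edges outside $\Omega'$ contribute at most $CKd^2|H|$ to the left side of \eqref{lower}. Hence, for small $\iota$, \eqref{lower} and \eqref{sparse} give
\begin{equation}\label{coer}
p\|E\|_F^2\le C\|E\|_\Omega^2+CKd^2|H|\le CQ+CKd^2|H|.
\end{equation}
By \eqref{sparse}, Cauchy--Schwarz and Young's inequality,
\[
\sum_{(i,j)\in\Omega}\sqrt{q_{ij}}\,|a_i||b_j|\le C\sqrt{\iota pQ}\,\|E\|_F+\frac K\iota\sum_{x\in H}Q_x+C\iota\big(p\|E\|_F^2+Kd^2|H|\big).
\]
Insert this in \eqref{one} and \eqref{J}, and use \eqref{coer}. Fix $\varepsilon$ and $\iota$ small, and take $\xi_2\le\xi(\varepsilon)$. Then
\[
S^k-S^{k-1}+\tfrac14Q^k\le\frac Cp\|D^k\|_F^2+CK\sum_{x\in H}(Q_x+d^2).
\]
Adding $C_2/p$ times \eqref{mono} removes the term in $D^k$. Finally, $\|L^k\|_F^2+F^k\le CQ^k$ and \eqref{coer} show that $p\Psi^k\le CQ^k+CKd^2|H|$. This proves \eqref{contr}.
\end{proof}

We now set up the final induction. Decreasing $\gamma$ preserves \eqref{contr}, and we will do so once in the next lemma. Fix a small $\xi_3>0$. Lemma \ref{track} provides $k_*\le T/p$ such that
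\[
\Psi^{k_*}\le\tfrac12\bar\Psi^{k_*},\qquad\text{where }\bar\Psi^k:=\xi_3^2n^2\e^{-\gamma p(k-k_*)}.
\]
Call $m>k_*$ \emph{admissible} if $\Psi^k\le\bar\Psi^k$ for $k_*\le k<m$. For such $m$ we have $S^k\le C\bar\Psi^k$ for $k_*-1\le k\le m$, by \eqref{crude} and $S^{k-1}\le C(S^k+Q^k)$. With \eqref{budget} and \eqref{equiv}, this gives
\begin{equation}\label{zmax}
\max_xz_x^k\le C\min\{1+kp,\ \bar\Psi^k/n\}.
\end{equation}
The right side is at most $C$ once $p(k-k_*)\ge(\log n)/\gamma$. Since $d\ge\log n$, hypothesis (1) of Lemma \ref{contract} holds with $K=C/\gamma$. Hypothesis (2) follows by distinguishing $kp\le d^{1/3}$ from $kp>d^{1/3}$. Thus \eqref{mono} and \eqref{contr} hold for $k_*<k\le m$.

\begin{lemma}[Heavy lines are few]\label{heavy}
For a sufficiently small $\gamma$, every sufficiently large constant $t$ has the following property. Let $h=\lceil t/p\rceil$, let $n$ be large, and let $m$ be admissible. Then, for $k_*<k'\le m$,
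\[
\sum_{\max(k_*,k'-h)<k\le k'}\chi^k\le\tfrac14\bar\Psi^{k'}.
\]
\end{lemma}

\begin{proof}
Let $H$ be the union of the sets $H^k$ in this sum. We may assume that $H\ne\emptyset$. Then \eqref{zmax} gives $cd\le k'p\le CKd$. Put $k_1=k'-3h$, $I=(k_1,k']$ and $\psi=\bar\Psi^{k_1}/n$. For large $n$ we have $k_1>k_*$ and $\psi\le n\e^{-c\gamma d}$. In particular, $\|E^k\|_F=o(n)$ on $I$. By \eqref{budget}, every line $w$ satisfies
\begin{equation}\label{bud2}
\sum_{k\in I}Q_w^k\le CKdn.
\end{equation}
We will show that most neighbors of a heavy line cannot relax to their true values without violating \eqref{bud2}, and that few lines fail to relax.

\emph{Step 1: calm lines.} Define $\lambda_x=n^{-1/2}\sum_{k\in I}|D_x^k|$ and $m_x=\max_{k\in I}|E_x^k|^2/n$. By \eqref{mono}, $\sum_{k\in I}\|D^k\|_F^2\le8pn\psi$. Consequently,
\begin{equation}\label{length}
\sum_x(\lambda_x^2+m_x)\le Ct\psi.
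\end{equation}
Let $c_1>0$ be the constant found in Step 2, which is independent of $\gamma$ and $t$. Put $\eta=\e^{-c_1t}/t$. Call $x$ \emph{calm} if
\begin{enumerate}
\item[(i)] at most $d^{1/4}$ neighbors $y$ of $x$ have $m_y>\eta^2$;
\item[(ii)] at most one neighbor $y$ of $x$ has $m_y>\sqrt d$;
\item[(iii)] $S_x^{k_1}\le\e^{c_1t/2}n$ and $\lambda_x^2\le1/\eta$.
\end{enumerate}
All the exceptional sets below have size $O(d\psi)\le n/d^4$, so (a5) applies to their unions. By (a5), the number of lines violating (i) is at most $Cd^{-1/4}|\{y:m_y>\eta^2\}|$. Likewise, the number violating (ii) is at most $4|\{y:m_y>\sqrt d\}|$. Both numbers are $o(\psi)$ by \eqref{length}. Applying Markov's inequality to (iii), we find that
\begin{equation}\label{count}
\text{at most }C\e^{-c_1t/2}\psi\text{ lines are not calm.}
\end{equation}

\emph{Step 2: calm neighbors of $H$ relax.} Fix $w\in H$ and a calm $x\sim w$. Then $w$ is the exceptional neighbor in (ii). Suppose $x$ is row $i$; columns are treated symmetrically. For $k\in I$, let $g=(PX^k)_i$ with $P$ from (a2). This vector lies in the row space of $X^k$, so it is orthogonal to $N_x^k$. Summing \eqref{fejer} over the row gives
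\[
S_x^k-S_x^{k-1}+Q_x^k=-\ip{\Gamma_x^k,g}+\ip{R_x^k-(2-\Theta_x)\odot D_x^k,\ M_x-g}.
\]
Since $P\ge0$ and $\|X_-^k\|_F^2\le CF^k\le Cpn\psi$, we have $|g_-|^2\le CC_\eta^2p\psi=o(d)$. Also $|(P\hat U)_i-u_i|\le C\eta$ for large $n$. Hence $|M_{xy}-g_y|\le C(\eta+\sqrt{z_y^k})$ and $|M_x-g|\le C\eta\sqrt n$. By (i) and (ii), $\sum_{y\sim x,\,y\ne w}z_y^k\le C\eta^2d$. Young's inequality now yields
\begin{equation}\label{local}
S_x^k-S_x^{k-1}+\tfrac12Q_x^k\le\phi_x^k:=C\big(\eta^2d+\sqrt{Kd}\,|R_{xw}^k|+\eta\sqrt n\,|D_x^k|\big).
\end{equation}

For all but $d^{1/4}$ neighbors $j$ of $i$, we have $|E^k_{ij}|\ge|a_i\cdot v_j|-C\eta(1+|a_i|)$. So (a4) and \eqref{equiv} give $\frac12Q_x^k\ge2c_1pS_x^k-C\eta^2d$, for a constant $c_1\le\frac12$ and all small $\eta$. After enlarging $C$ in \eqref{local}, we obtain
\[
S_x^k\le\e^{-c_1p}S_x^{k-1}+\phi_x^k.
\]
Average this recursion over the middle third $I'$ of $I$, and sum over the calm neighbors of $w$. By \eqref{bud2} and Cauchy--Schwarz, $\sum_{k\in I}\sum_{x\sim w}|R_{xw}^k|\le Cn\sqrt{tKd}$. Together with (iii), this gives
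\begin{equation}\label{avg}
\frac1h\sum_{k\in I'}\ \sum_{\text{calm }x\sim w}z_x^k\le Cd\big(\e^{-c_1t/2}+\sqrt\eta+K/\sqrt t\big).
\end{equation}

\emph{Step 3: each $w\in H$ has many neighbors that are not calm.} Let $c_2$ be a small constant, and suppose that fewer than $c_2d$ neighbors of $w$ are not calm. For large $t$, \eqref{avg} shows that $\sum_{\text{calm }x\sim w}z_x^k\le c_2d$ for at least half of the indices $k\in I'$. At these indices, (a4) remains true, with a smaller constant, for the perturbed factor rows of the calm neighbors of $w$. Hence $\sum_{x\sim w}(X_{xw}^k)^2\ge cp|X_w^k|^2$, and so
\[
Q_w^k\ge cp\Phi_w^k-Cd.
\]
The line $w$ is heavy at a later index of $I$. By Lemma \ref{lines}, $\Phi_w$ grows by at most $Chd=O(n)$ on $I$. Thus $\Phi_w^k\ge cdn$ throughout $I'$. It follows that $\sum_{k\in I}Q_w^k\ge chd^2\ge ctdn$. For large $t$ this contradicts \eqref{bud2}.

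\emph{Step 4: counting.} By Step 3, at least $c_2d|H|/2$ edges join $H$ to lines that are not calm. So (a5) and \eqref{count} give $d|H|\le C\e^{-c_1t/2}\psi$. By \eqref{bud2}, the sum in the lemma is at most
\[
CK(Kdn+hd^2)|H|\le CK(K+t)\,\e^{-c_1t/2+3\gamma(t+1)}\,\bar\Psi^{k'}.
\]
Take $\gamma\le c_1/8$, which fixes $K$, and then take $t$ large.
\end{proof}

We can now prove the deterministic recovery theorem.

\begin{theorem}[Exact recovery]\label{main}
Let $\beta>0$, and suppose Assumption \ref{ass} holds. There are $n_0,C_*,c_*>0$, depending only on $r$, $\beta$ and the constants in that assumption, such that for $n\ge n_0$ the iterates \eqref{alg} satisfy
\begin{equation}\label{rate}
\|X^k-M\|_F+\|Y^k-M\|_F+\|Z^k-M\|_F+\|\Lambda^k\|_F\le C_*\e^{-c_*pk}\|M\|_F
\end{equation}
for all $k\ge1$.
\end{theorem}

\begin{proof}
Choose $t$ in Lemma \ref{heavy} so that also $\e^{-\gamma t}\le\frac12$. Let $m$ be admissible. Iterate \eqref{contr}, and group the terms $\chi^k$ into blocks ending at $m,m-h,m-2h,\dots$. This gives
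\[
\Psi^m\le\tfrac12\bar\Psi^m+\tfrac14\sum_{j\ge0}\e^{-2\gamma pjh}\bar\Psi^{m-jh}\le\bar\Psi^m\Big(\tfrac12+\tfrac14\sum_{j\ge0}\e^{-\gamma tj}\Big)\le\bar\Psi^m.
\]
Hence $m+1$ is admissible. Since $k_*+1$ is admissible, $S^k\le\bar\Psi^k$ for all $k\ge k_*$. For $k\le k_*\le T/p$, \eqref{budget} gives $S^k\le CTn^2$. As $\|M\|_F\ge cn$, this proves the bounds on $X^k$ and $\Lambda^k$. The bounds on $Y^k$ and $Z^k$ follow from \eqref{alg}.
\end{proof}

\section{Application to random instances}\label{s4}

Let $\mu$ and $\nu$ be probability measures on $\R^r$ with compact supports, each spanning $\R^r$. Assume that $u\cdot v\ge0$ for all $u\in\operatorname{supp}\mu$ and $v\in\operatorname{supp}\nu$. Draw $u_i\sim\mu$ and $v_j\sim\nu$ independently, and let $M_{ij}=u_i\cdot v_j$. Observe each entry with probability $p=p(n)$, independently of everything else. Define
\[
\alpha=\inf_{|z|=1}\min\big\{\mu(u\cdot z\ne0),\ \nu(v\cdot z\ne0)\big\}.
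\]
The function being minimized is positive and lower semicontinuous, so $\alpha>0$.

If both laws have densities, then $\alpha=1$. This covers the experiments in \cite{Liu}, where both are uniform on $[0,1]^r$. Atoms and zero entries are also allowed. For example, the uniform law on the coordinate vectors gives a permuted block-diagonal matrix, with $\alpha=1/r$.

\begin{theorem}[Sharp threshold]\label{sharp}
Fix $\mu$, $\nu$, $\beta>0$ and $\delta\in(0,1)$. Each of the following holds with probability tending to one.
\begin{enumerate}
\item[(1)] If $np\ge(1+\delta)\alpha^{-1}\log n$, then ADMMn satisfies \eqref{rate}, with constants depending only on $\mu,\nu,\beta,\delta$.
\item[(2)] If $np\le(1-\delta)\alpha^{-1}\log n$, then infinitely many matrices of rank at most $r$ agree with $M$ on $\Omega$. They can be chosen nonnegative if $\alpha=1$, or if $u\cdot v>0$ almost surely.
\end{enumerate}
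\end{theorem}

\begin{proof}
(1) We verify Assumption \ref{ass}. Condition (a1) follows from the law of large numbers. Condition (a3) follows from Chernoff's bound and Proposition \ref{spec}.

For (a2) it suffices, by Remark \ref{rem}, to treat a fixed $\eta$. Partition the unit sphere into finitely many Borel cells of diameter at most $\eta$. For $u_i\ne0$, let $\mathcal C_i$ be the set of indices $l$ such that $u_l/|u_l|$ lies in the same cell as $u_i/|u_i|$. Almost surely, no cell of probability zero is occupied. So, with probability tending to one, $\sum_{l\in\mathcal C_i}|u_l|\ge n/C_\eta$ for all such $i$. Set
\[
P_{il}=|u_i|\Big/\sum_{l'\in\mathcal C_i}|u_{l'}|\qquad(l\in\mathcal C_i),
\]
with all other entries zero. This matrix satisfies (a2), and $P'$ is constructed in the same way.

For (a4), choose $\alpha'<\alpha$ with $\alpha'(1+\delta)>\alpha$. The sets $\{z:|z|=1,\ \nu(|v\cdot z|>2\eta)>\alpha'\}$ are open and exhaust the sphere as $\eta\downarrow0$. By compactness, one of them is the whole sphere. For this $\eta$, a fixed unit vector $z$ and a fixed row $i$, the number of neighbors $j$ with $|v_j\cdot z|>2\eta$ is binomial with mean at least $\alpha'd$. The probability that it is at most $\kappa d$ is bounded by
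\[
\exp\big(-\alpha'd+\kappa d\log(\e\alpha'/\kappa)\big),
\]
which is $o(1/n)$ for a small constant $\kappa$. Take a union bound over the rows and over a fixed, sufficiently fine net of the sphere. This gives $\sum_{j\sim i}v_jv_j^\top\succeq\kappa\eta^2dI$ for every $i$. Columns are symmetric.

Finally, a set of $s$ vertices contains at most $s^2/4$ possible edges. So (a5) fails with probability at most
\[
\sum_{1\le s\le n/d^4}\Big(\frac{2\e n}s\Big)^s(sp)^{3s/2}\le\sum_{s\ge1}\Big(\frac{2\e}{\sqrt d}\Big)^s=o(1).
\]
Theorem \ref{main} now applies.

(2) We use the coupon collector obstruction, as in \cite{CT}. By symmetry, we may choose a unit vector $z$ with $\alpha_z:=\nu(v\cdot z\ne0)$ satisfying $(1-\delta)\alpha_z<\alpha$. With probability tending to one, $(\alpha_z+o(1))n$ columns have $v_j\cdot z\ne0$. Given $V$, the rows miss all these columns independently, each with probability at least $n^{-1+c}$. Hence some row $i$ does so.

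Replacing $u_i$ by $u_i+tz$ with $t\ne0$ then changes $M$ but no observed entry. If $M$ is entrywise positive, the new matrix is nonnegative for small $|t|$. If $\alpha=1$, the same count gives a row with no observations at all. We can add to it any positive multiple of a nonzero row of $M$.
\end{proof}

\section{Conclusions}\label{s5}

The extended ADMM of \cite{Liu}, with the parameters and starting point used there, solves the completion problem and not only its stationarity conditions. For bounded factors with densities, it succeeds from $(1+\delta)n\log n$ observations, while $(1-\delta)n\log n$ observations leave the matrix undetermined. It reaches relative error $\epsilon\le1/2$ within $O(p^{-1}\log(1/\epsilon))$ iterations.

These results are asymptotic and concern square matrices of fixed rank, noiseless data and $\rho=\beta$. We have not tracked how the constants depend on $r$, so for growing rank we obtain no counterpart of \cite{Har,Yan,OSN}. It also remains open whether ADMMn can succeed below the threshold of Theorem \ref{sharp} when $\alpha<1$ and $M$ has many zeros. In that case nonnegativity may exclude the competing completions.

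\end{document}
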